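\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\parhead}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\OPT}{\mathrm{OPT}_{d,\lambda}}
\newcommand{\TOPT}{\mathrm{TreeOPT}_{d,\lambda}}
\newcommand{\BP}{\mathsf{BP}}
\newcommand{\Filter}{\mathsf{Filter}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

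\title{A Short Proof of Optimal Robust Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopkins, Hua, Mohanty, Rajaraman and Steurer recently proved that the two communities of a sparse stochastic block model can be estimated in nearly-linear time, to within $\eps$ of the best possible accuracy, even after an adversary edits a small constant fraction of the edges. We give a much shorter proof of their theorem, for the whole range of parameters, with an algorithm that runs in time $O(n\log^2 n)$.

The algorithm sets aside a few random edges, finds one eigenvector of the Bethe Hessian of the rest, and starts belief propagation by sending that eigenvector across the edges it set aside. It handles corruptions by alternating power iteration with the deletion of heavy coordinates. The proof needs no semidefinite program and no information about the eigenvectors of the nonbacktracking matrix.
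\end{abstract}

\section{Introduction}

In the two-community \emph{stochastic block model} $\SBM(n,d,\lambda)$, a hidden labeling $\sigma$ is drawn uniformly from $\{\pm1\}^n$. The observed graph $G$ then contains each pair $\{u,w\}$ independently with probability $\frac dn(1+\lambda\sigma_u\sigma_w)$. We keep $d>1$ and $\lambda\in[-1,1]$ fixed as $n\to\infty$. The best accuracy with which $\sigma$ can be estimated from $G$ is
\[
\OPT=\lim_{n\to\infty}\ \sup_{\hat\sigma}\ \frac1n\,\E\,|\ip{\sigma,\hat\sigma(G)}|,
\]
where $\hat\sigma$ ranges over estimators with values in $\{\pm1\}^n$.

As predicted in \cite{DKMZ11}, this number is positive exactly above the \emph{Kesten--Stigum threshold}, that is, when $d\lambda^2>1$ \cite{MNS15,Mas14,MNS18}. It is attained efficiently by belief propagation (BP) with a suitable initialization \cite{MNS16,YP22}. Some positive accuracy can also be attained efficiently when a small constant fraction of the edges is corrupted \cite{DdNS21,MRW24}.

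\parhead{Optimal accuracy under corruptions}
Hopkins, Hua, Mohanty, Rajaraman and Steurer \cite{HHMRS26} obtained both guarantees at once. Our purpose is to give a simpler proof of their main result.

\begin{theorem}[Main theorem; {\cite[Theorem~1.1]{HHMRS26}}]\label{thm:main}
Let $d>1$, $\lambda\in[-1,1]$ and $\eps>0$. There are $\eta>0$ and a randomized algorithm $\hat\sigma$, with values in $\{\pm1\}^n$ and running time $O(m+n\log^2n)$ on graphs with $n$ vertices and $m$ edges, such that
\[
\E_{(\sigma,G)\sim\SBM(n,d,\lambda)}\ \min_{G':\,|E(G)\triangle E(G')|\le\eta n}\ \frac1n\,\E_{\rm coins}\,|\ip{\sigma,\hat\sigma(G')}|\ \ge\ \OPT-\eps-o(1).
\]
\end{theorem}

We have displayed the average over the algorithm's coins, which is implicit in \cite{HHMRS26}. Their algorithm is also randomized, and their Theorems~4.2 and~5.1 fix $G'$ before the coins are tossed. As they do, we count arithmetic operations and let the algorithm use constants that depend on $d,\lambda,\eps$.

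\parhead{The algorithm}
Algorithm~1 gives the outline. The constants are chosen in Section~\ref{sec:bp}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: BP initialized across held-out edges}

\smallskip
\textbf{Input:} a graph $G'$ on $[n]$.
\begin{enumerate}
\item \emph{Split.} Color each edge independently, blue with probability $\delta$ and red otherwise.
\item \emph{Estimate an eigenvector.} Form the truncated Bethe Hessian of the red edges (Definition~\ref{def:M}). Run the filter of Definition~\ref{def:filter} on it to get a unit vector $y$.
\item \emph{Run BP.} Each vertex $w$ with $|y_w|>\theta/\sqrt n$ sends $\gamma\sign(y_w)$ along its blue edges, and all other initial messages are $0$. Run BP to depth $r$ on all edges (Definition~\ref{def:bp}).
\item \emph{Round.} Output the signs of the resulting values, breaking ties with fair coins.
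\end{enumerate}
\end{minipage}}
\end{figure}

\parhead{What becomes simpler}
The proof in \cite{HHMRS26} is built around one vector, the second eigenvector of the nonbacktracking matrix. To estimate it robustly, that proof multiplies a corrected Bethe Hessian on both sides by a nonbacktracking power and identifies an eigenvector of the product through moment calculations for concatenated walks. It then recovers this eigenvector with a semidefinite program, solves the program by sketched matrix multiplicative weights, and lifts the solution to directed edges.

We need none of these steps. Once some edges are held out, \emph{any} odd local function that correlates with the labels is a good initialization, so we never have to identify our eigenvector. Two substantial published results enter the proof: the location of the nonbacktracking eigenvalues \cite{BLM15,SM22} and the uniqueness of the BP fixed point \cite{YP22}. Both concern uncorrupted models, and both are also used in \cite{HHMRS26}. We assume no result of that paper. It also proves that BP started from the nonbacktracking eigenvector itself is optimal, a separate statement that we do not reprove.

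\subsection{Related work}

\parhead{The original proof \cite{HHMRS26}}
We keep its plan: show that an eigenvector is approximately local, estimate it accurately despite the corruptions, and use that BP of constant depth is stable. Its overview motivates locality by power iteration from $\sigma$ on an imagined symmetric matrix with a spectral gap. For our matrix that argument is rigorous. Our test vector $f_{\one}$ in Lemma~\ref{lem:test} is its vector $b$, used there to remove the uninformative eigenvalue. We apply the same construction to $\sigma$ as well. The use of odd local statistics is also from that paper.

\parhead{The Bethe Hessian}
Saade, Krzakala and Zdeborov\'a \cite{SKZ14} proposed this matrix for clustering. The count of its negative eigenvalues and the form of the degree truncation follow Mohanty, Raghavendra and Wu \cite{MRW24}, whose count builds on \cite{FM17}. Dong and McKenzie \cite{DM26a,DM26b} construct negative directions for every $d>1$. They also show, using Green's functions on the tree, that the outlier eigenvectors are approximately local and correlate with the labels. Chen, Sridharan and Steurer \cite{CSS26} build a Bethe Hessian certificate for private weak recovery. Statements like Lemma~\ref{lem:spectral} were therefore known, and our contribution there is a short derivation.

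\parhead{Filtering}
Deleting random rows and columns according to spectral scores appears in \cite{MRW24}. Ivkov and Schramm \cite{IS26} clean a corrupted spiked matrix until its top eigenvector is delocalized, which is also our stopping rule. Using a matrix power applied to a random vector, with the trace of a power as the potential, is an idea from fast robust PCA \cite{DKPP23}. Our filter combines these three ideas.

\parhead{Graph splitting}
Holding out part of the graph is a standard source of independence in block models \cite{CRV15,ABH16,MNS16}. It is considered and set aside in \cite{HHMRS26}, for a reason that we address next.

\section{Technical overview}

\parhead{Held-out edges make the leaves independent}
BP on a tree is optimal when its leaves carry independent noisy labels, however weak \cite{YP22}. Suppose each vertex $w$ holds a number $X(w)$ that is a function of its labeled red component. If the edge from a leaf $w$ to its parent is blue, this component lies entirely below $w$. The numbers at such leaves are therefore independent given the labels. We treat all other leaves as erased.

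\parhead{Why the adversary does not interfere}
As \cite{HHMRS26} points out, corruptions destroy the independence between the two parts of a split graph, so one cannot simply boost an arbitrary robust weak estimator. We use independence only in the \emph{uncorrupted} graph. Our estimate is close to a fixed eigenvector $v$ of the uncorrupted red graph, so the corrupted run of BP agrees with the uncorrupted run at most vertices.

\parhead{One matrix inequality gives a local eigenvector}
For the Bethe Hessian $H$ we prove
\[
H+\tfrac dn\one\one^\top\ \succeq\ -\tfrac dn\sigma\sigma^\top-o(1)I,
\]
and we exhibit a direction in which the left side is negative. Both facts survive the removal of high-degree vertices. Together they give an isolated eigenvalue whose eigenvector $v$ correlates with $\sigma$. A constant number of power iterations from $\sigma$ then approximates $v$, so $v$ is approximately local and has little mass on any small set.

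\parhead{Finding the eigenvector}
The corruptions affect a small set $K$ of rows and columns. An approximate top eigenvector $y$ of the corrupted matrix either is close to $v$ or has constant mass on $K$. In the second case, a coordinate sampled with probability $y_i^2$ lies in $K$ with constant probability, so we can afford to delete it. We delete a batch that carries a constant share of the mass of $y$. In expectation this shrinks the trace of a logarithmic power of the matrix by a constant factor, so $O(\log n)$ batches suffice.

\section{Preliminaries}

``With high probability'' means with probability $1-o(1)$, and $\|\cdot\|$ is the Euclidean or operator norm. For $S\subseteq[n]$, the vector $x_S$ and the matrix $M_S$ are obtained by zeroing the coordinates, or the rows and columns, outside $S$. The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$. We write $B_G(u,r)$ for the ball of radius $r$ around $u$, and set $\sign(0)=0$.

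\subsection{Broadcast trees and local statistics}

The \emph{broadcast tree} $\cT$ with parameters $(d,\lambda)$ is a Galton--Watson tree with $\mathrm{Poi}(d)$ offspring. Its root $o$ has a uniform label $\sigma_o\in\{\pm1\}$. Independently, each child receives its parent's label with probability $(1+\lambda)/2$ and the opposite label otherwise.

A \emph{local statistic} is a function $f$ of a rooted labeled graph that depends only on a ball of fixed radius around the root and is bounded by a polynomial in the size of that ball. Moving the root turns $f$ into a vector $(f(u))_u$. A statistic is \emph{odd} if negating all labels negates it, and in that case $\E f(o)=0$ on $\cT$. We put $\|f\|_{L^2}^2=\E f(o)^2$.

\begin{fact}[Local law; see \cite{MNS15} and {\cite[Section~9]{BLM15}}]\label{fact:local}
For every local statistic $f$, the average $\frac1n\sum_uf(u)$ in $\SBM(n,d,\lambda)$ converges in probability to the expectation $\E f(o)$ on $\cT$. This remains true if the edges of both graphs receive i.i.d.\ colors on which $f$ may depend.
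\end{fact}

The usual proof applies to all $\lambda\in[-1,1]$, with or without colors. The balls around two uniform vertices couple with two independent trees with probability $1-o(1)$. Ball sizes have bounded moments, by comparison with $\mathrm{Bin}(n,2d/n)$ branching. So the mean of the average converges and its variance tends to zero.

\subsection{Belief propagation and optimal recovery}

The BP update, with the convention $0/0=0$, is
\[
\Psi(m_1,\dots,m_\ell)=\frac{\prod_i(1+\lambda m_i)-\prod_i(1-\lambda m_i)}{\prod_i(1+\lambda m_i)+\prod_i(1-\lambda m_i)}.
\]
Let $\kappa\in\{-1,0,1\}$ be a random variable with $\E\kappa>0$. Suppose we observe the first $r$ generations of $\cT$ without their labels, and also $\tau_w=\kappa_w\sigma_w$ for each vertex $w$ at depth $r$. Here the $\kappa_w$ are i.i.d.\ copies of $\kappa$, independent of the first $r$ labeled generations. Let $m_r^\kappa$ be the posterior mean of $\sigma_o$. By Bayes' rule, it is computed by placing $(\E\kappa/\E|\kappa|)\,\tau_w$ at each such $w$ and applying $\Psi$ up the tree. Its sign has accuracy $\E[\sigma_o\sign m_r^\kappa]=\E|m_r^\kappa|$.

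\begin{fact}[Leaf noise is irrelevant {\cite[Theorem~1]{YP22}}]\label{fact:yp}
For $d>1$ and $\lambda\in[-1,1]$, the law of $m_r^\kappa$ converges weakly as $r\to\infty$ to a limit that does not depend on $\kappa$. In particular, $\TOPT=\lim_r\E|m_r^\kappa|$ does not depend on $\kappa$.
\end{fact}

\begin{fact}[\cite{MNS15}, {\cite[Theorem~2.8]{MNS16}}]\label{fact:upper}
We have $\OPT\le\TOPT$. If $d\lambda^2\le1$, then $\OPT=0$.
\end{fact}

Appendix~\ref{app:upper} recalls the short proof of the inequality, to make clear that it includes $\lambda=\pm1$.

\subsection{The nonbacktracking matrix and the Bethe Hessian}

Let $A$ and $D$ be the adjacency and degree matrices of a graph with $n$ vertices and $m$ edges. Its \emph{Bethe Hessian} is $H(s)=I-sA+s^2(D-I)$. Its \emph{nonbacktracking matrix} $\mathsf B$ is indexed by directed edges, with a $1$ in position $(u\to w,\,w\to z)$ when $z\ne u$ and zeros elsewhere. The Ihara--Bass formula \cite{Bas92} states that
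\begin{equation}\label{eq:ihara}
\det(I-s\mathsf B)=(1-s^2)^{m-n}\det H(s).
\end{equation}

\begin{fact}[{\cite[Theorem~4]{BLM15}, \cite[Theorem~2]{SM22}}]\label{fact:nb}
Let $d\lambda^2>1$. With high probability, the eigenvalues of $\mathsf B$ in $\SBM(n,d,\lambda)$, counted with algebraic multiplicity, are $d+o(1)$, $d\lambda+o(1)$, and numbers of modulus at most $\sqrt d+o(1)$.
\end{fact}

The first reference covers $|\lambda|<1$. The second also covers $\lambda=\pm1$: apply it conditionally on $\sigma$, with unit weights and the rank-two matrix of edge probabilities $\frac dn(\one\one^\top+\lambda\sigma\sigma^\top)$.

\section{Initialization of belief propagation across held-out edges}\label{sec:bp}

We state three lemmas and deduce Theorem~\ref{thm:main} from them. The first, proved in Section~\ref{sec:spectral}, supplies the eigenvector.

\begin{lemma}[An isolated eigenvector that is local]\label{lem:spectral}
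Let $d\lambda^2>1$. There are $c\in(0,1)$ and a rule assigning a symmetric matrix $M(F)$ to each graph $F$ on $[n]$, with the following properties.
\begin{enumerate}
\item[(a)] Always $0\preceq M(F)\preceq I$, and the entry $M(F)_{uw}$ depends only on the edges at $u$ and $w$. Once $F$ has been read, multiplying a vector by $M(F)$ takes time $O(n)$.
\item[(b)] For $(\sigma,G)\sim\SBM(n,d,\lambda)$, with high probability $\mu_1(M(G))-\mu_2(M(G))\ge c$.
\item[(c)] Let $v$ be the top unit eigenvector of $M(G)$, signed so that $\ip{v,\sigma}\ge0$. There are bounded odd local statistics $X_1,X_2,\dots$ and numbers $e_j\to0$ such that for each $j$, with high probability,
\[
\|\sqrt n\,v-X_j\|\le e_j\sqrt n.
\]
On the broadcast tree, $X_j(o)$ converges in $L^2$ to an odd function $X(o)$ with $\E[\sigma_oX(o)]>0$.
\end{enumerate}
\end{lemma}

The second, proved in Section~\ref{sec:filter}, recovers such an eigenvector from a corrupted matrix.

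\begin{lemma}[Robust power iteration]\label{lem:filter}
Fix $c,\beta\in(0,1)$ and $0<\alpha\le c/2$. Let $0\preceq M,M'\preceq I$ be $n\times n$ matrices with $\mu_1(M)-\mu_2(M)\ge c$, and let $v$ be a top unit eigenvector of $M$. Suppose that
\begin{enumerate}
\item[(i)] $\|v_T\|\le\alpha$ whenever $|T|\le2\beta n$, and
\item[(ii)] $M$ and $M'$ agree outside the rows and columns of a set $K$ with $|K|\le\alpha^3\beta n$.
\end{enumerate}
Then with probability at least $1-2\alpha-o(1)$, the algorithm $\Filter(M')$ returns a unit vector $y$ with $\min_\pm\|y\pm v\|\le5\alpha^{1/4}/c$. On every input it uses $O(\log^2n)$ products with $M'$ and $O(n\log^2n)$ other operations. The $o(1)$ term and the implied constants depend only on $c,\alpha,\beta$.
\end{lemma}

To state the third lemma, let $d\lambda^2>1$ and fix $\delta>0$ with $(1-\delta)d\lambda^2>1$. Color each edge of $G$ and of $\cT$ independently, blue with probability $\delta$ and red otherwise. The red subgraph $G_{\rm red}$ has law $\SBM(n,(1-\delta)d,\lambda)$, and the red component of the root of $\cT$ is the corresponding broadcast tree. For the rest of this section, $M,c,v,X_j,e_j,X$ come from Lemma~\ref{lem:spectral} with parameters $((1-\delta)d,\lambda)$ and are \emph{evaluated on the red subgraph}.

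Let $q_\theta(x)$ equal $\sign(x)$ if $|x|>\theta$ and $0$ otherwise. Since $\int_0^\infty\E[\sigma_oq_\theta(X(o))]\,\mathrm d\theta=\E[\sigma_oX(o)]>0$, and a distribution has countably many atoms, we can fix $\theta>0$ such that $q=q_\theta$ satisfies
\begin{equation}\label{eq:theta}
\E[\sigma_o\,q(X(o))]>0\qquad\text{and}\qquad\Pr(|X(o)|=\theta)=0.
\end{equation}
Put $\gamma=\E[\sigma_oq(X(o))]/\E|q(X(o))|$.

\begin{definition}[BP across blue edges]\label{def:bp}
Let $F$ be a colored graph and $x$ a real vector on its vertices. Set $m^{(0)}_{w\to u}=\gamma\,q(x_w)$ on blue edges and $m^{(0)}_{w\to u}=0$ on red edges. Using edges of both colors, define
\[
m^{(s)}_{w\to u}=\Psi\bigl(m^{(s-1)}_{z\to w}:z\sim w,\ z\ne u\bigr),\qquad
\BP_r(F,x)_u=\sign\Psi\bigl(m^{(r-1)}_{w\to u}:w\sim u\bigr).
\]
\end{definition}

Note that $\BP_r(F,-x)=-\BP_r(F,x)$. Each round takes linear time, using prefix and suffix products at each vertex.

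\begin{lemma}[BP across blue edges is optimal and stable]\label{lem:bp}
For every $\eps>0$ there are $r\ge1$ and $\eta_0>0$ such that the following holds with high probability over $\sigma$, $G$ and the colors. For every colored graph $G'$ obtained from $G$ by at most $\eta_0n$ edge insertions and deletions, and every $y$ with $\|y-v\|\le\eta_0$,
\[
\tfrac1n\ip{\sigma,\BP_r(G',\sqrt n\,y)}\ge\OPT-\eps.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:upper} we may assume $d\lambda^2>1$. Take $r$ and $\eta_0$ from Lemma~\ref{lem:bp} with accuracy $\eps/2$. Choose $0<\alpha\le\min\{c/2,\eps/4\}$ with $5\alpha^{1/4}/c\le\eta_0$. By Lemma~\ref{lem:spectral}(c), with high probability every set $T$ of size at most $2\beta n$ satisfies
\[
\|v_T\|\le e_j+\sqrt{2\beta}\,\sup|X_j|.
\]
Choose $j$ and then $\beta$ so that this is at most $\alpha$. Let $\eta=\min\{\eta_0,\alpha^3\beta/2\}$.

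The algorithm colors $G'$, computes $y=\Filter(M(G'_{\rm red}))$ and $b=\BP_r(G',\sqrt n\,y)$, and replaces the zeros of $b$ by fair coins. This takes the claimed time.

For each $(\sigma,G)$, let $G'$ attain the minimum in the theorem. We may imagine that all pairs of vertices are colored, independently of $(\sigma,G)$, so that $G$ and $G'$ are colored consistently. By Lemma~\ref{lem:spectral}(a), the matrices $M(G_{\rm red})$ and $M(G'_{\rm red})$ agree outside the rows and columns of the at most $2\eta n$ endpoints of edited edges. So the hypotheses of Lemma~\ref{lem:filter} hold with high probability.

It follows that with probability at least $1-2\alpha-o(1)$, one of $\pm y$ is within $\eta_0$ of $v$ and the conclusion of Lemma~\ref{lem:bp} holds. In that case $|\ip{\sigma,b}|\ge(\OPT-\eps/2)n$. By Jensen's inequality, the final coins do not decrease this quantity in expectation. The expected accuracy is thus at least $\OPT-\eps/2-2\alpha-o(1)\ge\OPT-\eps-o(1)$.
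\end{proof}

\subsection{BP across blue edges is optimal and stable}

\begin{proof}[Proof of Lemma~\ref{lem:bp}]
\emph{On the tree.} For $w$ at depth $r$, let $\kappa_w=\sigma_wq(X(w))$ if the edge from $w$ to its parent is blue, and $\kappa_w=0$ otherwise. Condition on the first $r$ generations and their labels, but not on any colors. When the parent edge is blue, the red component of $w$ lies in the subtree below $w$, and it is a broadcast tree with parameters $((1-\delta)d,\lambda)$ and root label $\sigma_w$. So $\kappa_w$ depends only on that subtree and the color of the parent edge, and the $\kappa_w$ are independent.

Because $q(X)$ is odd, the law of $\kappa_w$ does not depend on $\sigma_w$. By \eqref{eq:theta}, this law satisfies $\E\kappa>0$, and $\E\kappa/\E|\kappa|=\gamma$. Hence $\BP_r(\cT,X)_o=\sign m_r^\kappa$. By Facts~\ref{fact:yp} and~\ref{fact:upper}, we can fix $r$ with
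\[
\E[\sigma_o\,\BP_r(\cT,X)_o]\ge\OPT-\eps/4.
\]

\emph{On the uncorrupted graph.} By \eqref{eq:theta}, $p_j=\Pr\bigl(q(X_j(o))\ne q(X(o))\bigr)$ tends to $0$. A union bound over the blue edges entering depth $r$ shows that $\BP_r(\cT,X_j)_o\ne\BP_r(\cT,X)_o$ with probability at most $d^rp_j$. Moreover, $\sigma_u\BP_r(G,X_j)_u$ is a local statistic. So for each large $j$, Fact~\ref{fact:local} gives, with high probability,
\begin{equation}\label{eq:clean}
\tfrac1n\ip{\sigma,\BP_r(G,X_j)}\ge\OPT-\eps/2.
\end{equation}

\emph{On the corrupted graph.} Let $Z$ consist of the endpoints of edited edges and the vertices $u$ with $q(\sqrt n\,y_u)\ne q(X_j(u))$. The vectors $\BP_r(G',\sqrt n\,y)$ and $\BP_r(G,X_j)$ agree at every vertex whose distance from $Z$ in $G$ exceeds $r$. By Fact~\ref{fact:local}, with high probability $\sum_u|B_G(u,r)|^2\le Cn$ for a constant $C=C(d,r)$. The two vectors then differ in at most
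\[
\sum_{u\in Z}|B_G(u,r)|\le\sqrt{Cn|Z|}
\]
places. In view of \eqref{eq:clean}, it suffices to show that $|Z|\le\omega n$, where $\omega=\eps^2/(16C)$.

By \eqref{eq:theta}, there is $\zeta>0$ such that $|X(o)|$ is within $2\zeta$ of $\theta$ with probability at most $\omega/4$. For each large $j$, Fact~\ref{fact:local} then shows that with high probability, $|X_j(u)|$ is within $\zeta$ of $\theta$ for at most $\omega n/2$ vertices $u$. At any other vertex, the two values of $q$ can differ only if $|\sqrt n\,y_u-X_j(u)|\ge\zeta$. Since $\|\sqrt n\,y-X_j\|\le(\eta_0+e_j)\sqrt n$, we get
\[
|Z|/n\le2\eta_0+\omega/2+(\eta_0+e_j)^2/\zeta^2.
\]
This is at most $\omega$ when $j$ is large and $\eta_0$ is small.
\end{proof}

\section{Robustly estimating the top eigenvector by filtering}\label{sec:filter}

We now prove Lemma~\ref{lem:filter}. Put $p=\lceil5\alpha^{-1}\log n\rceil$ and $J=\lceil24\alpha^{-4}(\log n+p\log(2/c))\rceil$.

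\begin{definition}[The filter]\label{def:filter}
$\Filter(M')$ starts with $S=[n]$ and repeats the following round at most $J$ times.
\begin{enumerate}
\item Let $Q=M'_S$. Draw $\xi\sim N(0,I_n)$, and compute $z=Q^p\xi$ and $y=z/\|z\|$.
\item If $\|y_T\|\le4\sqrt{\alpha/c}$ for every $T$ with $|T|\le\beta n$, halt and return $y$.
\item Otherwise delete indices from $S$ one at a time, choosing each among the remaining indices with probability proportional to $y_i^2$. Stop once the set $\cD$ deleted in this round has $\|y_{\cD}\|^2\ge\alpha^2/2$.
\end{enumerate}
If $z=0$, or if the rounds run out, halt and return an arbitrary unit vector.
\end{definition}

Step~2 is done by sorting the $y_i^2$. Step~3 is done by sorting the ratios $E_i/y_i^2$, for independent standard exponentials $E_i$. A round thus costs $p$ products and $O(n\log n)$ other operations, which gives the stated running time. The next lemma controls the number of rounds.

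\begin{lemma}[Each round shrinks the trace]\label{lem:trace}
Let $\Phi=\Tr\bigl((M'_S)^{2p}\bigr)$, redefined to be $0$ if the filter halts in Step~1 or~2. Conditionally on the past, each round multiplies $\Phi$ by at most $1-\alpha^4/12$ in expectation.
\end{lemma}

\begin{proof}
If the round halts, set $\cD=S$. Then $\|z_{\cD}\|^2\ge\frac{\alpha^2}2\|z\|^2$ in every case. Each $z_i$ is a centered Gaussian with variance $w_i=(Q^{2p})_{ii}$, and $\sum_iw_i=\Phi$. Using $\E z_i^4=3w_i^2$ and applying Cauchy--Schwarz twice,
\[
\frac{\alpha^2}2\,\Phi\le\E\sum_{i\in\cD}z_i^2\le\sum_i\sqrt3\,w_i\Pr(i\in\cD)^{1/2}\le\Bigl(3\Phi\ \E\sum_{i\in\cD}w_i\Bigr)^{1/2}.
\]
So $\E\sum_{i\in\cD}w_i\ge\alpha^4\Phi/12$. Let $(u_\ell)$ be an orthonormal basis of $\R^{S\setminus\cD}$ consisting of eigenvectors of $Q_{S\setminus\cD}$. By convexity of $x\mapsto x^{2p}$, the new value of $\Phi$ is
\[
\sum_\ell(u_\ell^\top Qu_\ell)^{2p}\le\sum_\ell u_\ell^\top Q^{2p}u_\ell=\Phi-\sum_{i\in\cD}w_i.\qedhere
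\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write $\mu_1=\mu_1(M)$, so that $c\le\mu_1\le1$.

\emph{Power iteration.} Suppose that at most $\beta n$ indices have been deleted, and let $T=K\cup([n]\setminus S)$. The vector $x=v-v_T$ has norm at most $1$ and is supported on $S\setminus K$. By (i) and (ii),
\begin{equation}\label{eq:top}
\mu_1(Q)\ge x^\top Mx=\mu_1-2\mu_1\|v_T\|^2+v_T^\top Mv_T\ge\mu_1-2\alpha^2\ge\mu_1-\alpha\ge c/2.
\end{equation}
With probability at least $1-2/n$, we have $\|\xi\|\le n$ and the component of $\xi$ along a top eigenvector of $Q$ has length at least $1/n$. The squared mass of $y$ on eigenvalues below $(1-\alpha/2)\mu_1(Q)$ is then at most $n^4e^{-\alpha p}\le1/n$. For large $n$ this gives
\begin{equation}\label{eq:rayleigh}
y^\top M'y=y^\top Qy\ge\mu_1(Q)-\alpha\ge\mu_1-2\alpha.
\end{equation}
Call a round \emph{good} if it starts with at most $\beta n$ deleted indices and \eqref{eq:rayleigh} holds.

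\emph{What a good round does.} By (ii) and $\|M-M'\|\le1$, we have $|y^\top(M-M')y|\le2\|y_K\|$. The spectral gap gives $c(1-\ip{y,v}^2)\le\mu_1-y^\top My$. So in a good round,
\begin{equation}\label{eq:dichotomy}
\min_\pm\|y\pm v\|^2\le2(1-\ip{y,v}^2)\le4(\alpha+\|y_K\|)/c.
\end{equation}
If the test in Step~2 passes, then $\|y_K\|\le4\sqrt{\alpha/c}$, and \eqref{eq:dichotomy} gives $\min_\pm\|y\pm v\|\le5\alpha^{1/4}/c$, as required. If the test fails, then $\|y_K\|>\alpha$. Indeed, otherwise (i) and \eqref{eq:dichotomy} would give $\|y_T\|\le\alpha+\sqrt{8\alpha/c}\le4\sqrt{\alpha/c}$ whenever $|T|\le\beta n$.

\emph{Few indices are deleted.} Just before any deletion in a good round, less than $\alpha^2/2$ of the squared mass of $y$ has been removed, so more than $\alpha^2/2$ remains on $K$. The deleted index therefore lies in $K$ with conditional probability at least $\alpha^2/2$. At most $|K|$ deletions can lie in $K$, so the expected number of deletions in all good rounds is at most $2|K|/\alpha^2\le2\alpha\beta n$. By Markov's inequality, this number exceeds $\beta n$ with probability at most $2\alpha$. By induction on the rounds, outside an event of probability $2\alpha+2J/n$, every round is good and at most $\beta n$ indices are ever deleted.

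\emph{The filter halts in time.} Outside that event, if no test passes, then \eqref{eq:top} gives $\Phi\ge(c/2)^{2p}$ after $J$ rounds. Initially $\Phi\le n$, so by Lemma~\ref{lem:trace} the expectation of $\Phi$ after $J$ rounds is at most $ne^{-\alpha^4J/12}\le(c/2)^{2p}/n$. This last kind of failure has probability at most $1/n$.
\end{proof}

\section{The outlier eigenvector of the Bethe Hessian}\label{sec:spectral}

It remains to prove Lemma~\ref{lem:spectral}. There are no colors in this section, and $(d,\lambda)$ is any pair of parameters with $d\lambda^2>1$. Fix a real number $t$ with
\[
d\lambda t>1\qquad\text{and}\qquad\rho:=|t|\sqrt d<1,
\]
and write $H=H(t)$.

\begin{definition}[Truncated Bethe Hessian]\label{def:M}
Let $k$ be a constant, chosen below, and let $R=2k+1+d$. For a graph $F$, let $W$ be its set of vertices of degree at most $k$, and put
\[
N=\bigl(H+\tfrac dn\one\one^\top\bigr)_W,\qquad M(F)=\tfrac12\bigl(I-N/R\bigr).
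\]
\end{definition}

Let $\cP=\{\one,\sigma\}$ if $\lambda>0$, and $\cP=\{\sigma\}$ if $\lambda<0$. We view the elements of $\cP$ as local statistics. Put $\nu_{\one}=d$ and $\nu_\sigma=d\lambda$. For each $\phi\in\cP$, the number $a_\phi=(1-t^2)(\nu_\phi t-1)$ lies in $(0,d)$. We need two lemmas, which are proved in the subsections below.

\begin{lemma}[Test vectors]\label{lem:test}
For each $L\ge3$ there are local statistics $f_\phi$, $\phi\in\cP$, with $f_\sigma$ odd, such that for all $\phi,\psi\in\cP$,
\[
\|f_\phi\|_{L^2}=O(1),\qquad\E[f_\phi(o)\psi_o]=\begin{cases}1&\phi=\psi,\\0&\phi\ne\psi,\end{cases}\qquad\|Hf_\phi+a_\phi\phi\|_{L^2}=O(\rho^L).
\]
The implied constants do not depend on $L$.
\end{lemma}

\begin{lemma}[Lower bound on the Bethe Hessian]\label{lem:loewner}
For every $\zeta>0$, with high probability $H+\frac dn(\one\one^\top+\sigma\sigma^\top)\succeq-\zeta I$.
\end{lemma}

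\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
The absolute row sums of $N$ are at most $R$, and $N$ is a matrix with $O(n)$ nonzero entries plus a matrix of rank at most one. Its $(u,w)$ entry is determined by $\deg u$, $\deg w$ and $A_{uw}$. This gives (a).

\emph{The gap.} Fix $L$ so large that $\E[f_\sigma(o)(Hf_\sigma)(o)]=-a_\sigma+O(\rho^L)$ is negative. Let $f=(f_\sigma)_W$. By dominated convergence, we can fix $k$ so large that $\E[f(o)(Hf)(o)]$ is negative too. Since $f$ is odd, Fact~\ref{fact:local} gives $\ip{f,\one}=o(n)$, and it shows that $f^\top Nf/\|f\|^2$ converges in probability to a negative constant. So for some constant $g>0$, with high probability the least eigenvalue of $N$ is at most $-g$. Its eigenvector is $v$, which is therefore supported on $W$.

Restricting Lemma~\ref{lem:loewner} to $W$, with $\zeta=g/2$, gives
\[
N\succeq-\tfrac dn\sigma_W\sigma_W^\top-\tfrac g2I.
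\]
Hence all other eigenvalues of $N$ are at least $-g/2$. Evaluating both sides at $v$ gives $\frac dn\ip{v,\sigma}^2\ge g/2$. With $c=\min\{g/(4R),\sqrt{g/(2d)}\}$, we obtain (b) and also $\ip{v,\sigma}\ge c\sqrt n$.

\emph{Locality.} Write $M=M(G)$, let $M_0=\frac12(I-H_W/R)$, and put $h_j=M_0^j\sigma$. Each $h_j$ is an odd local statistic bounded by $1$. By Fact~\ref{fact:local}, $\ip{\one_W,h_j}=o(n)$, so
\[
Mh_j-h_{j+1}=-\tfrac d{2Rn}\ip{\one_W,h_j}\one_W
\]
has norm $o(\sqrt n)$. By induction, $\|M^j\sigma-h_j\|=o(\sqrt n)$ with high probability for each fixed $j$.

The component of $M^j\sigma$ along $v$ is at least $c\,\mu_1(M)^j\sqrt n\ge c^{j+1}\sqrt n$. In particular $\|h_j\|_{L^2}>0$, and we can set $X_j=h_j/\|h_j\|_{L^2}$. The orthogonal component has length at most $\mu_2(M)^j\sqrt n$, so the angle between $M^j\sigma$ and $v$ is at most $(1-c)^j/c$. Therefore, with $e_j=2(1-c)^j/c$, we have $\|\sqrt n\,v-X_j\|\le e_j\sqrt n$ with high probability.

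Fact~\ref{fact:local} now gives $\|X_i-X_j\|_{L^2}\le e_i+e_j$ and $\E[\sigma_oX_j(o)]\ge c-e_j$. So the $X_j(o)$ have a limit $X(o)$ in $L^2$, which is odd and satisfies $\E[\sigma_oX(o)]\ge c$. This proves (c).
\end{proof}

\subsection{Construction of the test vectors}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $A^{(j)}$ count nonbacktracking walks of length $j$. Thus $A^{(0)}=I$, $A^{(1)}=A$, $A^2=A^{(2)}+D$, and $AA^{(j)}=A^{(j+1)}+(D-I)A^{(j-1)}$ for $j\ge2$. Collecting powers of $t$ gives, for $\ell\ge2$,
\begin{equation}\label{eq:gen}
H\sum_{j=0}^\ell t^jA^{(j)}=(1-t^2)I-t^{\ell+1}A^{(\ell+1)}+t^{\ell+2}(D-I)A^{(\ell)}.
\end{equation}
Define
\[
\Delta_j=A^{(j)}\phi-\nu_\phi A^{(j-1)}\phi,\qquad f_\phi=\phi+\sum_{j=1}^Lt^j\Delta_j.
\]
Clearly $f_\sigma$ is odd. Take \eqref{eq:gen} with $\ell=L$, subtract $\nu_\phi t$ times the case $\ell=L-1$, and apply the result to $\phi$. This yields
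\begin{equation}\label{eq:Hf}
Hf_\phi+a_\phi\phi=-t^{L+1}\Delta_{L+1}+t^{L+2}(D-I)\Delta_L.
\end{equation}
On the tree,
\[
\Delta_j(o)=\sum_{u\text{ at depth }j-1}\Bigl(\sum_{w\text{ child of }u}\phi_w-\nu_\phi\phi_u\Bigr).
\]
Given the labeled tree to depth $j-1$, the outer summands are independent, with mean $0$ and variance $d$. So the $\Delta_j(o)$ are martingale differences, orthogonal to each other and to every function of $\sigma_o$, and $\E\Delta_j(o)^2=d^j$. This gives the second claim, and also $\|f_\phi\|_{L^2}^2\le1/(1-\rho^2)$.

Finally, $\E[\Delta_L(o)^2\mid\deg o]=d^{L-1}\deg o$, so $\|(D-I)\Delta_L\|_{L^2}=O(d^{L/2})$. The third claim now follows from \eqref{eq:Hf}.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:loewner}]
We first show that with high probability $H$ has at most $|\cP|$ negative eigenvalues. The ordered eigenvalues of $H(s)$ are locally Lipschitz in $s$, and $H(0)=I$. So each one that is negative at $s=t$ vanishes at some $s_0$ strictly between $0$ and $t$. If $\ell$ of them vanish at the same $s_0$, then $\det H(s)=O(|s-s_0|^\ell)$. By \eqref{eq:ihara}, $1/s_0$ is then an eigenvalue of $\mathsf B$ with multiplicity at least $\ell$. This eigenvalue has the sign of $\lambda$ and modulus greater than $1/|t|>\sqrt d$. By Fact~\ref{fact:nb}, $\mathsf B$ has at most $|\cP|$ such eigenvalues.

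Now let $Y$ and $U$ be the $n\times|\cP|$ matrices with columns $f_\phi/\sqrt n$ and $\phi/\sqrt n$, and let $\Lambda=\operatorname{diag}(a_\phi)$. By Lemma~\ref{lem:test} and Fact~\ref{fact:local}, for each fixed $L$, with high probability,
\[
\|Y\|=O(1),\qquad Y^\top U=I+o(1),\qquad HY=-U\Lambda+O(\rho^L),
\]
where errors are measured in operator norm. So $\Gamma=Y^\top HY=-\Lambda+O(\rho^L)$ is negative definite when $L$ is large.

For any $x\in\R^n$, the vector $x'=x-Y\Gamma^{-1}Y^\top Hx$ satisfies $Y^\top Hx'=0$. If $x'^\top Hx'$ were negative, then $H$ would be negative definite on the span of $x'$ and the columns of $Y$, which would have dimension $|\cP|+1$. This is impossible, so
\[
0\le x'^\top Hx'=x^\top Hx-x^\top(HY)\Gamma^{-1}(HY)^\top x.
\]
Since $0<a_\phi<d$, we conclude that
\[
H\succeq(HY)\Gamma^{-1}(HY)^\top=-U\Lambda U^\top+O(\rho^L)\succeq-\tfrac dn(\one\one^\top+\sigma\sigma^\top)-O(\rho^L)I.
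\]
Taking $L$ large completes the proof.
\end{proof}

\section{AI methodology}

This paper was written by an AI model. Its proofs have not been refereed or formally verified.

\appendix
\section{The tree bounds the optimal accuracy}\label{app:upper}

We recall why $\OPT\le\TOPT$ for every $\lambda\in[-1,1]$, following the idea of \cite{MNS15,MNS16}. Fix an estimator $\hat\sigma$ and $r\ge1$. Let $o$ be a uniform vertex and $U=B_G(o,r-1)$. Let $\chi(x)$ be $x/\sqrt n$ clipped to $[-1,1]$, so that $|x|\le x\chi(x)+\sqrt n$. Then
\[
\tfrac1n\E|\ip{\sigma,\hat\sigma}|\le\E\bigl[\sigma_o\hat\sigma_o\,\chi(\ip{\sigma,\hat\sigma})\bigr]+o(1)\le\E\bigl|\E[\sigma_o\mid G,o,\sigma_{[n]\setminus U}]\bigr|+o(1).
\]
The second step holds because dropping the coordinates in $U$ from the inner product changes $\chi$ by at most $|U|/\sqrt n$.

The conditional law of $\sigma_U$ is proportional to
\[
\prod_{\text{edges }uw\text{ meeting }U}(1+\lambda\sigma_u\sigma_w)\prod_{\text{non-edges }uw\text{ meeting }U}\Bigl(1-\tfrac dn(1+\lambda\sigma_u\sigma_w)\Bigr).
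\]
With high probability, $B_G(o,r)$ is a tree with at most $\log n$ vertices and $|\sum_{w\notin U}\sigma_w|\le n^{2/3}$. The second product is then $\exp(-d|U|+o(1))$, uniformly in $\sigma_U$. The first is proportional to the broadcast posterior given the labels at depth $r$. By Fact~\ref{fact:local}, our upper bound therefore converges to $\E|m_r^\kappa|$ with $\kappa\equiv1$. Letting $r\to\infty$ gives the claim.

\end{document}
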